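# Minimax Causal Estimation for Functional Longitudinal Studies with a Brownian Instrument and Arbitrary Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous monitoring records treatments as curves, but it rarely records every confounder. We determine the statistical cost of unmeasured confounding when a Brownian instrument is monitored along with the treatment. Outcomes are bounded. The standardized treatment is a Brownian motion plus an unknown drift of bounded energy, and its instantaneous correlation with the instrument is at least $\rho$ in magnitude. We assume no monotonicity, no homogeneity and no bound on the confounding.

We first find the smallest overlap that a hidden subgroup can have with any set of treatment paths. We then prove matching upper and lower bounds for estimating the counterfactual mean under a static regime. If the regime is followed on a set of paths of Wiener measure $w\in(0,1)$, uniform root-$n$ estimation is possible if and only if $\rho^2>1/2$. Without drift, the minimax mean squared error is then asymptotic to $w^{-1/(2\rho^2-1)}/(4n)$. If each subject's response is $\alpha$-Hölder in a $d$-dimensional final dose, with $\alpha\le1$, the minimax rate is $n^{-r+o(1)}$, where $r$ is the smaller root of $d\,r(1-r)=\alpha(1-2r)(\rho^2-r)$. We also treat responses that depend on the whole path. The estimators are weighted means and fit no nuisance functions.

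## 1 Introduction

Infusion pumps, glucose monitors and bedside devices record treatments and patient states almost continuously. Ying (2025) proposed a nonparametric causal framework for such functional longitudinal data, assuming that all confounders are measured. That paper closes by asking for extensions to time-dependent instruments, for efficiency bounds and, above all, for a theory of estimation.

We study these questions together. Suppose a randomized signal perturbs the treatment throughout follow-up, as when a device adds random dither to a dose. Patients and clinicians also adjust the treatment for unrecorded reasons. They may react to the signal with different strengths and in different directions. How accurately can a population causal effect be estimated?

For a linear model with a constant effect, the answer is classical: an instrument with correlation $\rho$ multiplies the standard error of a randomized trial by $1/\rho$. We answer the question with unrestricted heterogeneity, for bounded outcomes, a Brownian instrument and a unit-volatility treatment whose drift has bounded energy.

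1. **Overlap.** Every event about the treatment path has a probit representation. This gives the exact minimum overlap between the event and a hidden subgroup of given size (Theorem 1).
2. **A threshold.** When a fixed set of treatment paths counts as adherence to the regime, uniform root-$n$ estimation is possible exactly when $\rho^2>1/2$. Without drift, we obtain the exact asymptotic minimax constant (Theorem 3).
3. **Rates.** When the response is only continuous in the treatment, $\rho$ enters the exponent of polynomial rates and the leading constant of logarithmic rates. We determine both for the continuity classes of Theorems 4 and 5.

Section 2 reviews related work. Section 3 gives the model and the theorems, Section 4 evaluates them in examples, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Related Work

**Causal Inference in Continuous Time.** Rytgaard et al. (2022) and Ryalen et al. (2026) study point process data. Sun and Crawford (2022) and Ying (2025) allow continuously varying paths. These works rely on versions of no unmeasured confounding. We use Ying's estimand for a static regime, but none of that paper's theorems.

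**Instrumental Variables.** Standard results restrict heterogeneity through monotonicity (Imbens and Angrist, 1994), a scalar first-stage disturbance (Imbens and Newey, 2009), or compliance unrelated to the hidden confounder (Michael et al., 2020). Mogensen (2022) and Pennig et al. (2026) develop identification with instrument processes in continuous time, and are closest to our setting. Minimax theory is available for instrumental regression with additive errors (Breunig and Johannes, 2009; Chen and Reiss, 2011). We know of no published minimax theory for the model below.

**Selection Models.** The probit selection equation is that of Heckman (1979). Andrews and Schafgans (1998) and Khan and Tamer (2010) show that rates in static selection and weighting problems depend on relative tail behavior. Here the probit equation is derived, and it holds for arbitrary sets of paths.

**Probabilistic Tools.** Lemma 1 builds on Eldan (2015), who compares the conditional probability martingale of a set with that of a half-space by a time change. Theorem 1(b) extends the lower Gaussian noise stability bound of Borell (1985) to confounders constrained only by a filtration. Our weights rescale the drift of Föllmer (1985). Their moment bound uses products of powers of martingales, as in Neveu (1976). The pair of martingales behind Theorem 3 follows the duality of mean–variance hedging (Schweizer, 1996).

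## 3 Proposed Method

### 3.1 Preparation

Consider a study over $[0,1]$, on a complete probability space.

- The treatment $A_t\in\mathbb R^d$ and the instrument $Z_t\in\mathbb R^m$, with $m\ge d$, are continuous and start at zero. The measured covariate process $L$ is arbitrary. The usual augmentation of the filtration of $(Z,A,L)$ is $\mathscr F_t$.
- $\mathcal A$ is the space of continuous treatment paths starting at zero, and $\mathbb W$ is Wiener measure on it.
- $Y_a\in[0,1]$ is the potential outcome under $a\in\mathcal A$. It may be a survival indicator or any bounded summary of an outcome process.
- The $\sigma$-field $\mathscr U$ contains the potential outcomes and any unmeasured confounders. The map $(a,\omega)\mapsto Y_a(\omega)$ is Borel$\,\otimes\,\mathscr U$-measurable. The usual augmentation of $\mathscr F_t\vee\mathscr U$ is $\mathscr H_t$.
- $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$.

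We observe $n$ independent copies of $(Z,A,L,Y)$. For a fixed path $a^*$, the parameter of interest is
$$\psi=\mathbb E(Y_{a^*}).$$
The minimax error over a model $\mathcal M$ is
$$R_n(\mathcal M)=\inf_{\hat\psi}\sup_{\mathcal M}\{\mathbb E(\hat\psi-\psi)^2\}^{1/2}.$$

The delivered treatment may be any known functional of $A$, such as a smoothed dose or the indicator that a threshold has been crossed. That functional is absorbed into $a\mapsto Y_a$.

### 3.2 Assumptions

Fix $\rho\in(0,1]$ and $K\ge0$, and write $\sigma=\sqrt{1-\rho^2}$.

**Assumption 1 (Consistency and exclusion).** $Y=Y_A$.

**Assumption 2 (Sequentially randomized instrument).** $Z$ is an $\mathscr H_t$-Brownian motion.

Thus future increments of the instrument are independent of the observed past and of everything in $\mathscr U$. This replaces randomization of the treatment.

**Assumption 3 (First stage).** We have
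$$A_t=\int_0^t b_s\,ds+M_t,\qquad [A,Z]_t=\int_0^t\Gamma_s\,ds,$$
where $M$ is a standard $\mathscr F_t$-Brownian motion and $b$ is predictable with $\int_0^1|b_t|^2dt\le K^2$. The $d\times m$ process $\Gamma$ is adapted, is left-continuous with right limits, and satisfies $\Gamma_t\Gamma_t^\top\succeq\rho^2I$.

Assumption 3 concerns only the observed law. The unknown drift allows feedback from measured covariates. The compliance process $\Gamma$ may depend on unmeasured traits and may change sign. It can be read from each subject's quadratic covariation. We write $\Gamma^+=\Gamma^\top(\Gamma\Gamma^\top)^{-1}$, so that $\Gamma\Gamma^+=I$ and $\|\Gamma^+\|\le1/\rho$.

No bound is placed on the drift given $\mathscr U$, so severe confounding is possible even when $K=0$. The case $\rho=1$, $K=0$ is a randomized trial with treatment law $\mathbb W$.

### 3.3 Overlap under arbitrary confounding

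We have not assumed positivity within hidden subgroups. It follows from the assumptions, in a sharp form.

**Theorem 1 (Probit representation and sharp overlap).** Suppose Assumptions 2 and 3 hold. Let $B\subset\mathcal A$ be Borel, with $\mathbb W(B)=\bar\Phi(x)\in(0,1)$.

(a) On an extension of the probability space there are independent standard normal variables $G,V$, with $G$ independent of $\mathscr U$, such that almost surely
$$\{\rho G+\sigma V>x+K\}\subset\{A\in B\}\subset\{\rho G+\sigma V>x-K\}.$$

(b) Every $C\in\mathscr U$ with $\mathbb P(C)=\bar\Phi(v)$ satisfies
$$\mathbb P(C\cap\{A\in B\})\ \ge\ \mathbb P(V\le -v,\ \rho G+\sigma V>x+K).$$

(c) For every $B,v,\rho,K$, some law satisfying Assumptions 2 and 3 has a subgroup $C$ attaining equality in (b).

For a subgroup of small probability $\varepsilon$, the bound is $\varepsilon^{1/\rho^2+o(1)}$. A subgroup of size about $n^{-\rho^2}$ can therefore be absent from the sampled subjects with $A\in B$. This size exceeds $n^{-1/2}$ when $\rho^2<1/2$, which suggests the threshold proved below.

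Sequential randomization is essential. Let $d=1$ and $A_1=\rho Z_1+\sigma W_1$, with $W_1$ an independent standard normal variable and $\sigma>0$. Then $\mathbb P(|A_1|\le\delta\mid Z_1)\le\delta/\sigma$. If a subgroup only had to be independent of $Z_1$, it could have probability $1-\delta/\sigma$ and avoid $\{|A_1|\le\delta\}$ entirely.

### 3.4 Weighting formula

Choose $p>1/\rho^2$ and $\eta>0$, and set
$$q=\frac p{p-1},\qquad c=\frac{1+\eta}{p\rho^2-1},\qquad \lambda=c\rho^2(p-1).\tag{1}$$
When $K=0$ we also allow $\eta=0$, reading $K^2/\eta$ as zero.

Let $B$ be Borel with $w=\mathbb W(B)>0$. Martingale representation on Wiener space gives
$$\Pi_t:=\mathbb W(B\mid A_s,\ s\le t)=w+\int_0^t\beta_s\cdot dA_s.\tag{2}$$
Put $\varphi=\beta/\Pi$ while $\Pi>0$. These are fixed functionals of the treatment path, determined by $B$.

**Definition 1 (Instrumental weight).** Set $Q=0$ if $A\notin B$. If $A\in B$, set
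$$Q=\exp\Big(\lambda\int_0^1\Gamma_t^+\varphi_t\cdot dZ_t-\frac{\lambda^2}2\int_0^1|\Gamma_t^+\varphi_t|^2dt\Big).$$

**Theorem 2 (Weighting formula).** The weight $Q$ is a statistic: it has one version valid under all laws satisfying Assumptions 2 and 3. Under each such law,
$$\mathbb E(Q\mid\mathscr U)=1,\qquad \mathbb E(Q^q)\le\mu:=w^{-c}e^{cK^2/(2\eta)}.$$
Suppose also that Assumption 1 holds and $p\ge2$. Define
$$\hat\psi=\frac12+\frac1n\sum_{i=1}^n\min\{Q_i,(n\mu)^{1/q}\}\Big(Y_i-\frac12\Big),\qquad \operatorname{osc}(B)=\mathbb E\sup_{a\in B}|Y_a-Y_{a^*}|.$$
Then
$$\{\mathbb E(\hat\psi-\psi)^2\}^{1/2}\le\operatorname{osc}(B)+(\mu^{p-1}/n)^{1/p}.\tag{3}$$

In the weighted population every treatment path lies in $B$, and the law of all hidden variables is unchanged.

### 3.5 Minimax theory

We begin with regimes that can be followed exactly. Let $\mathcal M_B$ consist of the laws satisfying Assumptions 1–3 and $\operatorname{osc}(B)=0$. Paths in $B$ then count as adherence to $a^*$.

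**Theorem 3 (Root-$n$ threshold and exact constant).** Let $a^*\in B$ and $w=\mathbb W(B)\in(0,1)$.

(a) If $\rho^2>1/2$, then $nR_n(\mathcal M_B)^2$ is bounded. If $\rho^2\le1/2$, it tends to infinity.

(b) If $\rho^2>1/2$ and $K=0$, then
$$\lim_{n\to\infty}nR_n(\mathcal M_B)^2=\tfrac14\,w^{-1/(2\rho^2-1)}.$$
The estimator of Theorem 2, with $p=2$, $\eta=0$ and no truncation, attains this limit.

The familiar variance factor $1/w$ is thus raised to the power $1/(2\rho^2-1)$. The shape of $B$ plays no role.

Next, let $(B_\delta)_{0<\delta\le1}$ be a nondecreasing family of Borel sets containing $a^*$, with $F(\delta):=\mathbb W(B_\delta)\in(0,1)$. Let $\mathcal M_{(B_\delta)}$ consist of the laws satisfying Assumptions 1–3 and
$$\operatorname{osc}(B_\delta)\le\delta\quad\text{for all }\delta.$$
This is continuity in mean, so it allows binary outcomes.

**Theorem 4 (Rates under continuity in mean).** Write $R_n=R_n(\mathcal M_{(B_\delta)})$.

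(a) If $\log F(\delta)/\log\delta\to k\in[0,\infty)$ as $\delta\to0$, then $R_n=n^{-r+o(1)}$, where
$$\frac1r=\begin{cases}2+\dfrac{k}{2\rho^2-1},&\sigma\sqrt k<2\rho^2-1,\\[3mm]\dfrac{1+k+2\sigma\sqrt k}{\rho^2},&\text{otherwise.}\end{cases}$$
In particular, $R_n(\mathcal M_B)=n^{-\min(1/2,\rho^2)+o(1)}$ in the setting of Theorem 3.

(b) If $\delta^\gamma\log(1/F(\delta))\to\kappa\in(0,\infty)$ for some $\gamma>0$, then
$$R_n\sim\Big(\frac{\kappa}{\rho^2\log n}\Big)^{1/\gamma}.$$

Finally, suppose that every subject has a smooth dose–response curve. For $0<\alpha\le1$, let $\mathcal M_\alpha$ consist of the laws satisfying Assumptions 1–3 with $Y_a=y(a(1))$, where the random function $y$ almost surely obeys $|y(z)-y(z')|\le|z-z'|^\alpha$ for all $z,z'$.

**Theorem 5 (Rate for Hölder dose–response curves).** We have $R_n(\mathcal M_\alpha)=n^{-r+o(1)}$, where $r$ is the unique solution in $(0,\min(1/2,\rho^2))$ of
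$$d\,r(1-r)=\alpha(1-2r)(\rho^2-r).\tag{4}$$

At $\rho=1$ this is the regression exponent $\alpha/(2\alpha+d)$ of Stone (1980). The estimator for Theorem 5 stops updating each subject's weight once it becomes large relative to the remaining follow-up time. In effect, it selects a bandwidth separately for each subject.

## 4 Numerical Illustration

We evaluate the formulas for $d=1$. These are calculations from the theorems, not simulations.

**Threshold treatment.** Suppose a therapy starts when a monitored index $A$ first reaches one, and the index affects the outcome only through that therapy. Adherence to "never treat" is $B=\{\max_t a(t)<1\}$, and Theorem 3 applies. The same model covers outcome-dependent dropout triggered by the index. For any adherence set with $w=1/2$ and $K=0$, the variance factor is $2$, $4$, $32$ and $1024$ at $\rho^2=1$, $0.75$, $0.6$ and $0.55$.

**Final dose.** For $B_\delta=\{|a(1)-a^*(1)|\le\delta\}$ we have $k=1$. The exponents $r$ are as follows.

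| $\rho^2$ | 1 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|
| Exact adherence | 0.500 | 0.500 | 0.500 | 0.250 | 0.100 |
| Final dose, individually Lipschitz | 0.333 | 0.283 | 0.211 | 0.116 | 0.049 |
| Final dose, Lipschitz in mean | 0.333 | 0.250 | 0.146 | 0.067 | 0.026 |

**Whole path.** Let $B_\delta=\{\|a-a^*\|_\infty\le\delta\}$, where $a^*$ is absolutely continuous with square-integrable derivative. The classical small-ball formula is $\log(1/F(\delta))\sim\pi^2/(8\delta^2)$ (Li and Shao, 2001). Hence
$$R_n\sim\frac{\pi}{\rho\sqrt{8\log n}}.$$
Arbitrary confounding costs exactly the factor $1/\rho$ relative to a trial that randomizes treatment according to $\mathbb W$.

## 5 Conclusion

Under Assumptions 1–3, the instrument correlation determines the worst-case cost of unmeasured confounding. It fixes the overlap of hidden subgroups, the boundary of root-$n$ estimation, and the minimax rates in the classes above.

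Several limitations remain. We assume fully observed paths, a Brownian instrument and a known treatment volatility. The polynomial rates are determined up to a factor $n^{o(1)}$, and the constant in Theorem 3(b) requires $K=0$. Discretely sampled paths, jump instruments and dynamic regimes are not treated.

## References

Andrews, D. W. K. and Schafgans, M. (1998). Semiparametric estimation of the intercept of a sample selection model. *Rev. Econ. Stud.* 65.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70.

Breunig, C. and Johannes, J. (2009). On rate optimal local estimation in nonparametric instrumental regression. arXiv:0902.2103.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* 201.

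Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

Karandikar, R. L. (1995). On pathwise stochastic integration. *Stochastic Process. Appl.* 57.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Li, W. V. and Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19.

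Michael, H., Cui, Y., Lorch, S. A. and Tchetgen Tchetgen, E. J. (2020). Instrumental variable estimation of marginal structural mean models for time-varying treatment. arXiv:2004.11769.

Mogensen, S. W. (2022). Instrumental processes using integrated covariances. arXiv:2211.00740.

Neveu, J. (1976). Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Ann. Inst. H. Poincaré B* 12.

Pennig, L., Mogensen, S. W. and Kilbertus, N. (2026). Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.

Ryalen, P. C., Stensrud, M. J. and Røysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *Ann. Statist.* 50.

Schweizer, M. (1996). Approximation pricing and the variance-optimal martingale measure. *Ann. Probab.* 24.

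Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8.

Sun, J. and Crawford, F. W. (2022). Causal identification for continuous-time stochastic processes. arXiv:2211.15934.

Ying, A. (2025). Causal identification for complex functional longitudinal studies. *ICLR*. arXiv:2206.12525.

## Appendix A. Proofs

Write $\mathcal E(N)=\exp(N-[N]/2)$. We use two standard facts.

**(F1)** If a continuous vector local martingale $N$ starts at zero and has deterministic terminal bracket $\Sigma$, then $N_1\sim\mathcal N(0,\Sigma)$, independently of the initial $\sigma$-field. Indeed, $\exp(i\theta\cdot N_t+\theta^\top[N]_t\theta/2)$ is a bounded martingale.

**(F2)** Under Assumption 3, $A$ is an $\mathscr F_t$-Brownian motion under the equivalent measure with density $\mathcal E(-\int b\cdot dM)_1$. Identities between stochastic integrals on Wiener space, such as (2), therefore hold $\mathbb P$-almost surely.

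The *Brownian design* has independent $d$-dimensional Brownian motions $Z,W$, treatment $A=\rho Z+\sigma W$, and constant $L$. It satisfies Assumption 3 for every $K$. In all constructions, if $m>d$ we append independent coordinates to $Z$.

### A.1 Three lemmas

**Lemma 1 (Every event is an adapted half-space).** If $\mathbb W(B)=\bar\Phi(x)\in(0,1)$, there is a predictable functional $\xi$ such that, $\mathbb W$-almost surely,
$$\int_0^1|\xi_t|^2dt=1,\qquad \{A\in B\}=\Big\{\int_0^1\xi_t\cdot dA_t>x\Big\}.$$

*Proof.* Let $\tau\le1$ be the first time that $\Pi$ in (2) reaches $\{0,1\}$. It is absorbed there. For $t<\tau$ put
$$y_t=\Phi^{-1}(\Pi_t),\qquad \zeta_t=\beta_t/\Phi'(y_t),\qquad S_t=\int_0^t|\zeta_s|^2ds.$$
Itô's formula gives $dy=\zeta\cdot dA+\frac12y\,dS$, and $y_0=-x$. Set $\xi_t=e^{-S_t/2}\zeta_t1\{t<\tau\}$. For $t<\tau$,
$$\int_0^t|\xi|^2ds=1-e^{-S_t},\qquad -x+\int_0^t\xi\cdot dA=e^{-S_t/2}y_t.$$
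The stochastic integral has bracket at most one, so it converges as $t\uparrow\tau$. Since $|y_t|\to\infty$, we must have $S_t\to\infty$. Hence $\int_0^1|\xi|^2dt=1$.

The limit $-x+\int_0^1\xi\cdot dA$ is nonnegative on $B$ and nonpositive off $B$. By (F1) it is normal with variance one, so it is almost surely nonzero. ∎

**Lemma 2 (Admissible confounders).** Let $(Z,W)$ be a standard Brownian motion in a filtration $\mathscr G_t$. Let $U$ be a real random variable such that, for each $\theta$, the martingale $N^\theta_t=\mathbb E(e^{i\theta U}\mid\mathscr G_t)$ is a constant plus a stochastic integral against $W$. Then $Z$ remains a Brownian motion when $U$ is added to $\mathscr G_0$. This holds in particular for $U=\int_0^1\xi\cdot dW$ with $\xi$ predictable and $\int_0^1|\xi|^2dt=1$.

*Proof.* Since $[N^\theta,Z]=0$, the process $N_t^\theta e^{iu\cdot Z_t+|u|^2t/2}$ is a bounded martingale. For $s<t$ and bounded $\mathscr G_s$-measurable $X$, it follows that
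$$\mathbb E[Xe^{i\theta U}e^{iu\cdot(Z_t-Z_s)}]=e^{-|u|^2(t-s)/2}\,\mathbb E[Xe^{i\theta U}].$$
So $Z_t-Z_s$ is independent of $(\mathscr G_s,U)$. In the particular case, $N^\theta=e^{-\theta^2/2}\mathcal E(i\theta\int\xi\cdot dW)$. ∎

The conclusion is preserved by the usual augmentation and by adding further independent variables.

**Lemma 3 (Moment bound).** Suppose Assumptions 2 and 3 hold, and use the constants (1). Let $\tau\le1$ be an $\mathscr F_t$-stopping time. Let $\Pi$ be any continuous adapted process that is positive on $[0,\tau]$, has constant initial value, and satisfies $d\Pi=\Pi\,\varphi\cdot dA$ there. Put $Q_t=\mathcal E(\lambda\int\Gamma^+\varphi\cdot dZ)_t$. Then every stopping time $\tau'\le\tau$ satisfies
$$\mathbb E(Q_{\tau'}^q\Pi_{\tau'}^{-c})\le\Pi_0^{-c}e^{cK^2/(2\eta)}.$$
If $\Pi$ is bounded on $[0,\tau]$, then $\mathbb E(Q_\tau\mid\mathscr U)=1$.

*Proof.* By Itô's formula, the drift of $Q^q\Pi^{-c}$, divided by its value, is
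$$\tfrac12q(q-1)\lambda^2|\Gamma^+\varphi|^2+\big\{\tfrac12c(c+1)-qc\lambda\big\}|\varphi|^2-c\,\varphi\cdot b.$$
Use $|\Gamma^+\varphi|\le|\varphi|/\rho$ and $\lambda=c\rho^2/(q-1)$. The expression is at most
$$\tfrac c2(c+1-cp\rho^2)|\varphi|^2-c\,\varphi\cdot b=-\tfrac{c\eta}2|\varphi|^2-c\,\varphi\cdot b\le\frac{c|b|^2}{2\eta}.$$
Thus $Q^q\Pi^{-c}\exp\{-c\int|b|^2dt/(2\eta)\}$ is a nonnegative local supermartingale, which gives the bound.

If $\Pi$ is bounded, the variables $Q_{\tau'}$ are bounded in $L^q$, so $\mathbb EQ_\tau=1$. By Assumption 2, $Q$ is also a nonnegative $\mathscr H_t$-local martingale. Hence $\mathbb E(Q_\tau\mid\mathscr H_0)\le1$, and equality follows by taking expectations. ∎

### A.2 Proof of Theorem 1

(a) Take $\xi$ from Lemma 1 and put $g=\rho\Gamma^+\xi$, so that $|g|\le|\xi|$. Adjoin an independent scalar Brownian motion $Z'$ to both filtrations, and define
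$$G=\int_0^1g\cdot dZ+\int_0^1\sqrt{|\xi|^2-|g|^2}\,dZ',\qquad X=\int_0^1\xi\cdot dM.$$
Both terminal brackets equal one, and the cross bracket is $\int\xi^\top\Gamma g\,dt=\rho$. By (F1) in the enlarged $\mathscr H_t$, the variable $G$ is independent of $\mathscr U$. By (F1) in the enlarged $\mathscr F_t$, the pair $(G,X)$ is normal with correlation $\rho$. So $X=\rho G+\sigma V$ with $V$ standard normal and independent of $G$. If $\sigma=0$, adjoin such a $V$.

By Cauchy–Schwarz, $|\int\xi\cdot dA-X|=|\int\xi\cdot b\,dt|\le K$. Lemma 1 and (F2) give the inclusions.

(b) Since $C$ is independent of $G$, part (a) gives
$$\mathbb P(C\cap\{A\in B\}\mid G)\ge\big\{\bar\Phi(v)-\mathbb P(\rho G+\sigma V\le x+K\mid G)\big\}_+.$$
Given $G$, the events $\{V\le-v\}$ and $\{\rho G+\sigma V\le x+K\}$ are nested. The right side therefore equals $\mathbb P(V\le-v,\ \rho G+\sigma V>x+K\mid G)$. Take expectations.

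(c) Start from a Brownian design $A=\rho Z^0+\sigma W^0$, and change measure by $\mathcal E(-K\int\xi\cdot dA)_1$. By Girsanov's theorem,
$$Z=Z^0+\rho K\int\xi\,dt,\qquad W=W^0+\sigma K\int\xi\,dt$$
form a standard Brownian motion, and $A=\rho Z+\sigma W-K\int\xi\,dt$. Assumption 3 holds with $b=-K\xi$ and $\Gamma=\rho I$.

Put $G=\int_0^1\xi\cdot dZ$ and $V=\int_0^1\xi\cdot dW$. These are independent standard normals by (F1), and $\{A\in B\}=\{\rho G+\sigma V>x+K\}$. Let $V$ generate $\mathscr U$. Lemma 2 gives Assumption 2, and $C=\{V\le-v\}$ attains equality. ∎

### A.3 Proof of Theorem 2

For $0<\varepsilon<w$, let $\tau_\varepsilon=\inf\{t:\Pi_t\le\varepsilon\}\wedge1$. Since $\Pi\le1$, Lemma 3 gives $\mathbb E(Q_{\tau_\varepsilon}\mid\mathscr U)=1$ and $\mathbb EQ_{\tau_\varepsilon}^q\le\mu$.

On $\{A\in B\}$ the process $\Pi$ never reaches zero, so $Q_{\tau_\varepsilon}=Q$ for small $\varepsilon$. On $\{A\notin B\}$ we have $\Pi_{\tau_\varepsilon}=\varepsilon$, so $\mathbb E(Q_{\tau_\varepsilon}^q;A\notin B)\le\mu\varepsilon^c$. Thus $Q_{\tau_\varepsilon}\to Q$ in probability, and in $L^1$ by uniform integrability. This proves $\mathbb E(Q\mid\mathscr U)=1$. Fatou's lemma gives $\mathbb EQ^q\le\mu$.

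The supremum defining $\operatorname{osc}(B)$ is measurable for the completion of $\mathscr U$, by the measurable projection theorem. Since $Q$ vanishes off $B$,
$$\big|\tfrac12+\mathbb E\{Q(Y-\tfrac12)\}-\psi\big|=|\mathbb E\{Q(Y_A-Y_{a^*})\}|\le\operatorname{osc}(B).\tag{5}$$
Truncation at $T=(n\mu)^{1/q}$ adds bias at most $\frac12T^{1-q}\mu$. As $q\le2$, the standard deviation of $\hat\psi$ is at most $\frac12(T^{2-q}\mu/n)^{1/2}$. Each of these equals $\frac12(\mu^{p-1}/n)^{1/p}$, which proves (3).

It remains to construct a version of $Q$ that does not depend on the law. At dyadic times, the level-$j$ dyadic covariation sums of $M$ and $Z$ have mean squared error $O(2^{-j})$, so they converge almost surely. The drift does not affect the limit. Hence $[A,Z]$ and its left derivative $\Gamma$ are statistics.

Karandikar (1995) gives a single pathwise map that computes the integral of an adapted, left-continuous process with right limits against any semimartingale. So $J=\int(\Gamma^+)^\top dZ$ is a statistic, and $d[J]\preceq\rho^{-2}I\,dt$.

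Fix $\varepsilon$. Choose elementary predictable functionals $\varphi^j$ such that $\Delta^j=\varphi^j-\varphi1_{[0,\tau_\varepsilon]}$ has squared norm at most $16^{-j}$ in $L^2(\mathbb W\otimes dt)$. By Borel–Cantelli and (F2), $\int|\Delta^j|^2dt\le8^{-j}$ eventually, almost surely under every law in the model. Stopping and Chebyshev's inequality give
$$\mathbb P\Big(\Big|\int\Delta^j\cdot dJ\Big|>2^{-j},\ \int|\Delta^j|^2dt\le8^{-j}\Big)\le\rho^{-2}2^{-j}.$$
The statistics $\int\varphi^j\cdot dJ$ therefore converge almost surely to $\int_0^{\tau_\varepsilon}\Gamma^+\varphi\cdot dZ$. Letting $\varepsilon\to0$ along a sequence defines $Q$ on $\{A\in B\}$. ∎

### A.4 Proof of Theorem 3

*Upper bounds.* If $\rho^2>1/2$, then $p=2$ is admissible. The untruncated estimator is unbiased by (5), and its variance is at most $\mu/(4n)$. For $K=\eta=0$, we have $\mu=w^{-1/(2\rho^2-1)}$.

*Lower bounds.* Use the Brownian design. Fix $\varepsilon>0$ and $j>0$ with $j(2\rho^2-1)<1$. With the notation of (2), put
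$$\tilde\Pi=\frac{\Pi+\varepsilon}{1+\varepsilon},\qquad\tilde\varphi=\frac{\beta}{\Pi+\varepsilon},\qquad N=\mathcal E\Big(-\sigma j\int\tilde\varphi\cdot dW\Big).$$
The drift of $N^s\tilde\Pi^j$, divided by its value, is
$$\big\{\tfrac12s(s-1)\sigma^2j^2+\tfrac12j(j-1)-s\sigma^2j^2\big\}|\tilde\varphi|^2.$$
At $s=2$ the coefficient is $\frac j2\{j(2\rho^2-1)-1\}<0$. So $N^s\tilde\Pi^j$ is a supermartingale for $s=2$, and also for some $s=s_0>2$.

Stop $N$ when it first reaches a level $T>1$, and call its terminal value $N^*$. Then $0\le N^*\le T$ and $\mathbb EN^*=1$. Since $\tilde\Pi$ is bounded away from zero, the probability of reaching $T$ is $O(T^{-s_0})$. Since $\tilde\Pi_1=1$ on $\{A\in B\}$,
$$\iota:=\mathbb E\{(N^*)^2;A\in B\}\le\Big(\frac{w+\varepsilon}{1+\varepsilon}\Big)^j+O(T^{2-s_0}).\tag{6}$$

For $|\theta|\le1/(4T)$, draw $U\in\{0,1\}$ with $\mathbb P(U=1\mid Z,W)=\frac12+\theta N^*$. Let $U$ generate $\mathscr U$, and set $Y_a=U1\{a\in B\}$. Lemma 2 applies because $N^*-1$ is the terminal value of a bounded stochastic integral against $W$. These laws therefore belong to $\mathcal M_B$, and $\psi=\frac12+\theta$.

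The variable $N^*$ is a function of $(Z,A)$, so the Fisher information of one observation is
$$I(\theta)=\mathbb E\left\{\frac{(N^*)^21\{A\in B\}}{1/4-\theta^2(N^*)^2}\right\}\longrightarrow4\iota\quad(\theta\to0).$$
Take a smooth prior on $[-\theta_0,\theta_0]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error of every estimator below by $\{n\sup_{|\theta|\le\theta_0}I(\theta)+I_0\}^{-1}$. Letting $n\to\infty$ and then $\theta_0\to0$ gives $\liminf nR_n^2\ge1/(4\iota)$.

In (6), let $T\to\infty$ and then $\varepsilon\to0$. We obtain $\liminf nR_n^2\ge w^{-j}/4$. If $\rho^2>1/2$, let $j\uparrow1/(2\rho^2-1)$. If $\rho^2\le1/2$, let $j\to\infty$. ∎

### A.5 A two-point bound

Let $a^*\in B$ and $\mathbb W(B)=\bar\Phi(x)\in(0,1)$. Use the Brownian design and the confounder $V$ from the proof of Theorem 1(c), with $K=0$. Let $\epsilon$ be independent noise whose density is supported on $[1/4,3/4]$ and has a Lipschitz square root. Let $(V,\epsilon)$ generate $\mathscr U$.

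Take a Borel function $\chi:\mathcal A\to[0,1]$ that vanishes off $B$ and has $\chi(a^*)=1$. For $0<h\le1/4$ and $v\in\mathbb R$, define
$$Y_a^\pm=\epsilon\pm h\,1\{V\le-v\}\chi(a).\tag{7}$$
Both laws satisfy Assumptions 1–3, and their targets differ by $2h\bar\Phi(v)$.

Given $(Z,W)$, the two laws of the observed outcome have squared Hellinger distance at most a constant times $h^21\{V\le-v,\ A\in B\}$. On that event $\rho G>x+\sigma v$. The squared Hellinger distance between the two samples is thus at most a constant times
$$H_n=nh^2\,\bar\Phi(v)\,\bar\Phi\big((x+\sigma v)/\rho\big).$$
Integrate $|\hat\psi-\psi^+|+|\hat\psi-\psi^-|\ge2h\bar\Phi(v)$ against the minimum of the two sample laws. If both laws belong to the model, and the parameters depend on $n$, this gives
$$H_n\to0\quad\Longrightarrow\quad R_n\ge(1-o(1))\,h\bar\Phi(v).\tag{8}$$

We will use one calculation twice. Suppose $\mathbb W(B)=\delta^{k+o(1)}$ is bounded away from one as $\delta\to0$, and $\bar\Phi(v)=\delta^{s^2}/2$ with $s\ge0$ fixed. Then $x/\sqrt{2\log(1/\delta)}\to\sqrt k$ and $v/\sqrt{2\log(1/\delta)}\to s$. Hence
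$$H_n\le nh^2\delta^{\,s^2+(\sqrt k+\sigma s)^2/\rho^2+o(1)}.\tag{9}$$

### A.6 Proof of Theorem 4

Put $f(p)=(p-1)/(p\rho^2-1)$. For $p\ge2$, $p>1/\rho^2$ and $\eta>0$, inequality (3) gives
$$R_n\le\delta+C_0\{nF(\delta)^{(1+\eta)f(p)}\}^{-1/p},\tag{10}$$
where $C_0$ does not depend on $n$ or $\delta$.

For the lower bounds, use (7) with $B=B_\delta$, $\chi=1_B$ and $h\bar\Phi(v)=\delta$. Then $\operatorname{osc}(B_{\delta'})$ is zero for $\delta'\le\delta$ and at most $\delta$ otherwise. So both laws belong to the model.

(a) In (10), take $\delta=n^{-1/\{p+k(1+\eta)f(p)\}}$. This gives $R_n\le\delta n^{o(1)}$. With $z=p\rho^2-1$,
$$p+kf(p)=\frac{1+k+z+k\sigma^2/z}{\rho^2}.$$
The infimum over $z>0$ with $z\ge2\rho^2-1$ is approached at $z=\max(\sigma\sqrt k,\,2\rho^2-1)$, and equals the stated $1/r$. Letting $\eta\to0$ proves the upper bound.

For the lower bound, fix $s\in[0,1)$ and take $\bar\Phi(v)=\delta^{s^2}/2$ and $h=2\delta^{1-s^2}$. By (9), $H_n\le n\delta^{g(s)+o(1)}$, where
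$$g(s)=2-s^2+(\sqrt k+\sigma s)^2/\rho^2.$$
For any $\varepsilon>0$, choosing $\delta=n^{-1/g(s)-\varepsilon}$ in (8) gives $R_n\ge(1-o(1))\delta$. If $\sigma\sqrt k<2\rho^2-1$, take $s=\sigma\sqrt k/(2\rho^2-1)$, so that $g(s)=2+k/(2\rho^2-1)$. Otherwise let $s\uparrow1$, so that $g(s)\to(1+k+2\sigma\sqrt k)/\rho^2$.

The model $\mathcal M_B$ is the case $B_\delta\equiv B$, for which $k=0$.

(b) Put $\delta=u\{\kappa/(\rho^2\log n)\}^{1/\gamma}$ with $u>0$ fixed. Then $F(\delta)=n^{-\rho^2u^{-\gamma}+o(1)}$.

Let $u>1$. Since $f(p)\to1/\rho^2$ as $p\to\infty$, we can fix $p,\eta$ with $(1+\eta)f(p)\rho^2u^{-\gamma}<1$. The second term of (10) is then polynomially small, so $R_n\le(1+o(1))\delta$.

Let $u<1$. Take $h=1/4$ and $\bar\Phi(v)=4\delta$. Eventually $v\ge0$, and
$$H_n\le n\bar\Phi(x/\rho)=n^{1-u^{-\gamma}+o(1)}\to0.$$
So $R_n\ge(1-o(1))\delta$ by (8). Let $u\to1$ from each side. ∎

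### A.7 Proof of Theorem 5

On $(0,\min(1/2,\rho^2))$, the left side of (4) increases from zero and the right side decreases to zero. So $r$ exists and is unique.

*Upper bound.* Fix $p>1/r$. Then $p>\max(2,1/\rho^2)$ and $\alpha(p-2)(p\rho^2-1)>d(p-1)$. Hence
$$c:=\frac{\alpha(2-q)}d=\frac{\alpha(p-2)}{d(p-1)}$$
has the form (1) for some $\eta>0$. For $t<1$ put
$$e_t=A_t-a^*(1),\qquad D_t=\sqrt{1-t},\qquad\Pi_t=D_t^{-d}\exp\{-|e_t|^2/(2D_t^2)\}.$$
This heat kernel satisfies $d\Pi=\Pi\,\varphi\cdot dA$ with $\varphi=-e/D^2$. Let $Q_t$ be as in Lemma 3. It is a statistic, as in A.3. Define $t_n<1$ by $D_{t_n}^{2\alpha}=1/n$, and set
$$\tau=\inf\{t:Q_t\ge n^{1/q}D_t^\alpha\}\wedge t_n.$$
The estimator is the sample mean of $Q_\tau Y$.

Since $\Pi$ is bounded on $[0,t_n]$, Lemma 3 gives $\mathbb E(Q_\tau\mid\mathscr U)=1$. Write
$$\Xi=\exp\{c|e_\tau|^2/(2D_\tau^2)\},\qquad S=Q_\tau^q\Pi_\tau^{-c}=Q_\tau^qD_\tau^{\alpha(2-q)}\,\Xi.$$
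Lemma 3 also gives $\mathbb ES\le C_1$. Here and below, constants do not depend on $n$.

By continuity, $Q_\tau\le n^{1/q}D_\tau^\alpha$. Therefore $Q_\tau^2\le n^{(2-q)/q}S$, and the estimator has variance at most $C_1n^{-2/p}$.

Its bias is at most $\mathbb E(Q_\tau|e_1|^\alpha)$. By Assumption 3 and Jensen's inequality,
$$\mathbb E(|e_1|^\alpha\mid\mathscr F_\tau)\le\{|e_\tau|+(K+\sqrt d)D_\tau\}^\alpha\le C_2D_\tau^\alpha\Xi^{1/q}.$$
There are two cases.

- If $Q_\tau=n^{1/q}D_\tau^\alpha$, then $Q_\tau D_\tau^\alpha\Xi^{1/q}\le(Q_\tau/D_\tau^\alpha)^{1-q}S=n^{-1/p}S$.
- Otherwise $\tau=t_n$, and $Q_\tau D_\tau^\alpha\Xi^{1/q}=D_{t_n}^{2\alpha/p}S^{1/q}=n^{-1/p}S^{1/q}$.

The bias is thus at most $C_2(C_1+C_1^{1/q})n^{-1/p}$. So $R_n=O(n^{-1/p})$ for every $p>1/r$.

*Lower bound.* Put $k=d/\alpha$. In (7), take $h=\delta$ and
$$B=\{|a(1)-a^*(1)|^\alpha<\delta\},\qquad\chi(a)=\big(1-|a(1)-a^*(1)|^\alpha/\delta\big)_+.$$
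Both laws belong to $\mathcal M_\alpha$, and $\mathbb W(B)\asymp\delta^k$. Take $\bar\Phi(v)=\delta^{s^2}/2$ with $s=r\sigma\sqrt k/(\rho^2-r)$. By (9), $H_n\le n\delta^{g+o(1)}$, where
$$g=2+\frac{k+2\sigma\sqrt k\,s+s^2}{\rho^2}.$$
Substituting $s$ and using (4),
$$1+s^2-rg=\frac{(1-2r)(\rho^2-r)-kr(1-r)}{\rho^2-r}=0.$$
For any $\varepsilon>0$, choose $\delta=n^{-(1+\varepsilon)/g}$. Then $H_n\to0$, and (8) gives
$$R_n\ge(\tfrac12-o(1))\,\delta^{1+s^2}=(\tfrac12-o(1))\,n^{-r(1+\varepsilon)}.$$
Letting $\varepsilon\to0$ completes the proof. ∎
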